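\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{remark}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Remark}]}{\end{trivlist}}
\newcommand{\G}{\mathcal G}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bU}{\boldsymbol U}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ga}{\mathrm{Ga}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{P}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Generalized inference under geometric-process models: A short proof of the limit theorems}
\author{Claude}
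\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The geometric process (GP) describes a repairable system whose operating times are rescaled by a fixed ratio after each repair. Wu, Wang, Wang and Chen recently constructed generalized pivotal quantities for the exponential and gamma GP, and a fiducial distribution for the Weibull GP. Their main theoretical result is that a draw from each construction is asymptotically normal, with twice the covariance of the maximum likelihood estimator. This paper gives a short, self-contained proof for all three baselines and all parameter values. Once the failure index is centered, the exponential and gamma cases follow from one limit theorem for three statistics of a gamma sample. In the Weibull case, one convex expansion handles the estimator and the fiducial draw together. The proof needs no preliminary consistency argument, no derivative of a gamma quantile, and no inverse of a nondiagonal matrix. It also gives the limit conditional on the data, from which the coverage of the intervals follows.
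\end{abstract}

\section{Introduction}

Successive operating times of a repairable system often drift as repairs accumulate. The geometric process (GP) of \citet{Lam1988} models this drift with a baseline distribution and a single ratio. To carry estimation uncertainty into maintenance decisions, \citet{Wu2026} simulate random parameter values from the observed failures. They use generalized pivotal quantities (GPQs) for the exponential and gamma baselines, and a generalized fiducial distribution for the Weibull baseline. Their main result, stated once for each baseline as their Theorems 2, 5 and 7, gives the limiting normal law of these draws. It rests on three limit theorems for the maximum likelihood (ML) estimator (their Theorems 1, 3 and 6) and on an existence theorem for the gamma shape GPQ (their Theorem 4). Limiting distributions of the ML estimators in the gamma GP were obtained earlier by \citet{Chan2004}.

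The proof of \citet{Wu2026} starts afresh for each baseline. It localizes a root of the likelihood equations, establishes consistency, checks a Lindeberg condition, and inverts the limit of the full Hessian. A further expansion then treats the draw. Three steps are not carried out in detail. The gamma case invokes a uniform law of large numbers for derivatives of gamma quantiles in the shape parameter. The rates of the Weibull ML estimator are taken by analogy with the gamma case. Finally, the fiducial density is expanded on compact sets, with no bound on its remaining mass.

Several general tools bear on this problem. \citet{HP1993} showed that convexity yields consistency and asymptotic normality in a single step, and that it controls posterior tails. \citet{Brunel2026} uses convexity to prove Bernstein--von Mises theorems for independent and identically distributed (i.i.d.) data. \citet{BH2024} treat fiducial densities beyond the i.i.d.\ case, under conditions that include a splitting of the likelihood and exponentially consistent tests. These results on posterior and fiducial densities do not cover the gamma GPQ, which is defined by a two-stage simulation. The convexity lemma used below is that of Hjort and Pollard, and we include its proof.

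The limit laws in this paper are those of \citet{Wu2026}. Our contribution is a shorter route to all seven of their theorems, and it has three parts. First, centering the failure index turns the ratio equation into a scalar convex minimization. The exponential and gamma cases then reduce to one lemma, and their score vectors and Hessians are never formed. Second, we read the law of the shape GPQ directly from the monotonicity of its defining equation, as \citet{Huber1964} did for location estimators. This removes the quantile derivatives. Third, we use coordinates in which the Weibull likelihood and fiducial density are both log-concave and share one diagonal quadratic expansion. No result of \citet{Wu2026} is assumed.

Section~\ref{sec:model} states the limits to be proved and the convexity lemma. Section~\ref{sec:exp} treats the exponential baseline, Section~\ref{sec:other} treats the gamma and Weibull baselines, and Section~\ref{sec:con} concludes. The proofs appear in full in the appended Supplementary Material.

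\section{GP model and limit statements}\label{sec:model}

The times $\bX=(X_1,\ldots,X_n)$ form a GP with ratio $a>0$ if the variables $a^{i-1}X_i$ are i.i.d. Their common law is the baseline. Throughout, $n\ge3$, and the true parameter $\bt$ is a fixed vector with positive entries, the first of which is $a$. A bar denotes an average over $i=1,\ldots,n$. We center the failure index by writing
\[
\frac{i-1}{n}=c_i+k_n,\qquad c_i=\frac{2i-n-1}{2n},\qquad k_n=\frac{n-1}{2n}.
\]
Thus $|c_i|\le1/2$, $\sum_ic_i=0$, $n^{-1}\sum_ic_i^2\to1/12$ and $k_n\to1/2$.

Let $\hat\bt$ be the ML estimator, let $\G$ be the GPQ or fiducial draw, and put $D_n=\diag(n^{3/2},n^{1/2})$ or $\diag(n^{3/2},n^{1/2},n^{1/2})$ according to the dimension. For each baseline we prove
\begin{align}
D_n(\hat\bt-\bt)&\dto N(\bm0,\Sigma^{-1}),\label{eq:A}\\
D_n(\G-\hat\bt)\mid\bX&\dto N(\bm0,\Sigma^{-1}),\label{eq:B}\\
D_n(\G-\bt)&\dto N(\bm0,2\Sigma^{-1}).\label{eq:C}
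\end{align}
Statement \eqref{eq:B} means that the conditional characteristic function given $\bX$ converges in probability at every point. Adding an $o_p(1)$ term does not affect it.

The main result of \citet{Wu2026} is \eqref{eq:C}, and it follows from the other two statements. Indeed, if $A_n=D_n(\hat\bt-\bt)$ and $B_n=D_n(\G-\hat\bt)$, then bounded convergence gives
\[
E\,e^{\mathrm it^T(A_n+B_n)}=E\bigl\{e^{\mathrm it^TA_n}E(e^{\mathrm it^TB_n}\mid\bX)\bigr\}\to e^{-t^T\Sigma^{-1}t}.
\]
We prove \eqref{eq:A} and \eqref{eq:B} for the componentwise logarithms of $\bt$, $\hat\bt$ and $\G$. Since $e^x=1+x+O(x^2)$, returning to the original scale multiplies the limit vector by $\diag(\bt)$.

The next lemma combines the arguments for Lemma 2 and Theorem 4.2 of \citet{HP1993}. It is proved in Section~\ref{pf:convex}.

\begin{lemma}\label{lem:convex}
Let the convex functions $F_n:\mathbb R^d\to(-\infty,\infty]$ and the vectors $S_n=O_p(1)$ be determined by the data, and let $J$ be a fixed positive definite matrix. Suppose that, uniformly on every bounded set,
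\[
F_n(h)=-S_n^Th+\tfrac12h^TJh+o_p(1).
\]
\begin{enumerate}
\item If $\hat h_n$ minimizes $F_n$, then $\hat h_n=J^{-1}S_n+o_p(1)$.
\item If $H_n$ has conditional density proportional to $e^{-F_n}$ given the data, then $H_n-J^{-1}S_n$ converges conditionally to $N(\bm0,J^{-1})$.
\end{enumerate}
\end{lemma}

\section{Limit theory for the exponential GP}\label{sec:exp}

\subsection{The ratio equation}

For $\bw\in(0,\infty)^n$, consider the equation
\begin{equation}\label{eq:root}
\sum_{i=1}^n(n-2i+1)\phi^{i-1}w_i=0,\qquad\phi>0.
\end{equation}
With $\phi=e^{s/n}$, it says that $s$ is a critical point of
\[
M(s;\bw)=\frac1n\sum_{i=1}^ne^{sc_i}w_i=\frac{e^{-k_ns}}n\sum_{i=1}^n\phi^{i-1}w_i .
\]
This function is strictly convex and tends to infinity as $s\to\pm\infty$. Hence it has a unique minimizer $s(\bw)$, and $\phi(\bw)=e^{s(\bw)/n}$ is the unique root of \eqref{eq:root}. Rescaling $\bw$ does not change the root.

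Let $\psi$ and $\psi_1$ be the digamma and trigamma functions, and define
\[
T(\bw)=\log\bar w-\overline{\log w},\qquad g(\alpha)=\log\alpha-\psi(\alpha),\qquad v=-g'(\alpha)=\psi_1(\alpha)-1/\alpha>0.
\]
Write $\Ga(\alpha,\beta)$ for the gamma law with shape $\alpha$ and rate $\beta$. The following lemma, proved in Section~\ref{pf:sample}, serves for the data and for every auxiliary sample in the exponential and gamma models.

\begin{lemma}\label{lem:sample}
Let $\alpha_n\to\alpha>0$ be deterministic, and let $\bW=(W_1,\ldots,W_n)$ be i.i.d.\ $\Ga(\alpha_n,1)$. Then
\begin{enumerate}
\item $\sqrt n\,\bigl(s(\bW),\ T(\bW)-g(\alpha_n),\ \log(\bar W/\alpha_n)\bigr)^T\dto N\bigl(\bm0,\diag(12/\alpha,\ v,\ 1/\alpha)\bigr)$;
\item $\log M(s_n;\bW)=\log\bar W+O_p(n^{-1})$ for any random $s_n=O_p(n^{-1/2})$.
\end{enumerate}
\end{lemma}

\subsection{ML estimators and generalized pivotal quantities}

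Let the baseline be exponential with rate $\lambda$, so that $\bt=(a,\lambda)^T$. Let $\bZ$ be an i.i.d.\ $\mathrm{Exp}(1)$ sample of size $n$, independent of $\bX$. The ML estimators and the GPQs of \citet{Wu2026} are
\[
\hat a=\phi(\bX),\qquad\hat\lambda=\frac n{\sum_i\hat a^{i-1}X_i},\qquad
\G_a=\frac{\hat a}{\phi(\bZ)},\qquad\G_\lambda=\frac{\hat\lambda}n\sum_i\phi(\bZ)^{i-1}Z_i .
\]
The next theorem contains their Theorems 1 and 2; see Section~\ref{pf:exp} for the proof.

\begin{theorem}\label{thm:exp}
For the exponential GP, \eqref{eq:A}--\eqref{eq:C} hold with $\G=(\G_a,\G_\lambda)^T$ and
\[
\Sigma^{-1}=\begin{pmatrix}12a^2&-6a\lambda\\-6a\lambda&4\lambda^2\end{pmatrix}.
\]
\end{theorem}

\section{Extension to the gamma and Weibull baselines}\label{sec:other}

\subsection{Limit theory for the gamma GP}

Let the baseline be $\Ga(\alpha,\beta)$, so that $\bt=(a,\alpha,\beta)^T$. The likelihood equations give
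\[
\hat a=\phi(\bX),\qquad g(\hat\alpha)=t_{\rm obs}:=T\bigl((\hat a^{i-1}X_i)_{i\le n}\bigr),\qquad
\hat\beta=\frac{n\hat\alpha}{\sum_i\hat a^{i-1}X_i}.
\]
Almost surely $\bX$ is not a geometric progression, so $t_{\rm obs}>0$. Since $g'<0$, the classical bounds $1/(2\alpha)<g(\alpha)<1/\alpha$ show that $\hat\alpha$ is well defined.

Let $Q(\cdot\,;\alpha)$ be the quantile function of $\Ga(\alpha,1)$, and let $\bU$ be an i.i.d.\ $\mathrm{Unif}(0,1)$ sample independent of $\bX$. The shape GPQ is defined by
\[
T_n(\G_\alpha;\bU)=t_{\rm obs},\qquad\text{where}\quad T_n(\alpha;\bU)=T\bigl((Q(U_i;\alpha))_{i\le n}\bigr).
\]
The next theorem contains Theorem 4 of \citet{Wu2026}, who take the monotonicity from \citet{Iliopoulos2016}. Section~\ref{pf:mono} gives a direct proof.

\begin{theorem}\label{thm:mono}
If the $U_i$ are not all equal, then $\alpha\mapsto T_n(\alpha;\bU)$ is a strictly decreasing bijection of $(0,\infty)$ onto itself. In particular, $\G_\alpha$ exists and is unique whenever $t_{\rm obs}>0$.
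\end{theorem}

Given $(\bX,\bU)$, draw an i.i.d.\ $\Ga(\G_\alpha,1)$ sample $\bW^*$ of size $n$. The variables $2W_i^*$ are the $\chi^2(2\G_\alpha)$ variables $V_i^*$ of \citet{Wu2026}. The remaining GPQs are
\[
\G_a=\frac{\hat a}{\phi(\bW^*)},\qquad\G_\beta=\frac{\sum_iW_i^*}{\sum_i\G_a^{i-1}X_i}.
\]
The next theorem contains their Theorems 3 and 5. Its proof, in Section~\ref{pf:gamma}, applies Lemma~\ref{lem:sample} to each of the three samples.

\begin{theorem}\label{thm:gamma}
For the gamma GP, \eqref{eq:A}--\eqref{eq:C} hold with $\G=(\G_a,\G_\alpha,\G_\beta)^T$ and
\[
\Sigma^{-1}=\begin{pmatrix}
\dfrac{12a^2}\alpha&0&-\dfrac{6a\beta}\alpha\\[8pt]
0&\dfrac\alpha{\alpha\psi_1(\alpha)-1}&\dfrac\beta{\alpha\psi_1(\alpha)-1}\\[10pt]
-\dfrac{6a\beta}\alpha&\dfrac\beta{\alpha\psi_1(\alpha)-1}&\dfrac{\beta^2\{4\alpha\psi_1(\alpha)-3\}}{\alpha\{\alpha\psi_1(\alpha)-1\}}
\end{pmatrix}.
\]
\end{theorem}

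\subsection{Limit theory for the Weibull GP}

Let the baseline be Weibull with shape $m$ and scale $\eta$, so that $\bt=(a,m,\eta)^T$. The likelihood and the fiducial density of \citet{Wu2026} are
\begin{equation}\label{eq:wei}
L(\bt)=\prod_{i=1}^n\frac m{X_i}\exp(w_i-e^{w_i}),\qquad
f_F(\bt)\propto\frac{L(\bt)}{am\eta},\qquad\text{where}\quad w_i=m\log\frac{a^{i-1}X_i}\eta .
\end{equation}
This is a location-scale regression for $\log X_i$ with log-concave errors. Its log-likelihood is concave in the inverse scale and the standardized coefficients \citep{Burridge1981,Pratt1981}. We choose such coordinates that are also orthogonal in the sense of \citet{CoxReid1987}. In them, passing from $L$ to $f_F$ only changes an exponent from $n$ to $n-3$. This yields Theorems 6 and 7 of \citet{Wu2026} together; see Section~\ref{pf:wei}.

\begin{theorem}\label{thm:wei}
For the Weibull GP, almost surely $L$ has a unique maximizer and $f_F$ is a proper density. Let $\G$ be drawn from $f_F$, and put $\kappa=\psi(2)=1-c_E$, where $c_E$ is Euler's constant. Then \eqref{eq:A}--\eqref{eq:C} hold with
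\[
\Sigma^{-1}=\begin{pmatrix}
12a^2/m^2&0&6a\eta/m^2\\
0&6m^2/\pi^2&6\kappa\eta/\pi^2\\
6a\eta/m^2&6\kappa\eta/\pi^2&(4+6\kappa^2/\pi^2)\,\eta^2/m^2
\end{pmatrix}.
\]
\end{theorem}

\begin{remark}
Coverage follows from \eqref{eq:A} and \eqref{eq:B} by the usual argument \citep[compare][]{HIP2006}. Let $\varphi$ be continuously differentiable, with a nonzero derivative at $\bt$ in some baseline parameter. An example is the reliability at a fixed cycle and time. Then $\sqrt n\{\varphi(\hat\bt)-\varphi(\bt)\}$ and, conditionally, $\sqrt n\{\varphi(\G)-\varphi(\hat\bt)\}$ have the same limit $N(0,\sigma^2)$, with $\sigma>0$. Writing $\Phi$ for the standard normal distribution function, the conditional $p$-quantile of $\varphi(\G)$ is therefore $\varphi(\hat\bt)+n^{-1/2}\{\sigma\Phi^{-1}(p)+o_p(1)\}$. It exceeds $\varphi(\bt)$ with probability tending to $p$. The same holds for $\varphi(\bt)=a$, with $n^{3/2}$ in place of $\sqrt n$.
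\end{remark}

\section{Conclusion}\label{sec:con}

The limit theorems of \citet{Wu2026} follow from a weighted central limit theorem, convexity, and the monotonicity of one equation. The main saving comes from centering the failure index. After centering, an error of order $n^{-3/2}$ in the ratio changes the gamma shape statistic by only $O_p(n^{-1})$, so the parameters can be handled one at a time. The results are first-order limits at a fixed parameter value. They do not address the small-sample accuracy or the discrimination test that those authors examine by simulation.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

We use two standard facts. The first is Taylor's bound
\begin{equation}\label{eq:taylor}
|e^x-1-x-x^2/2|\le|x|^3e^{|x|}.
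\end{equation}
For the second, let $(\xi_i,\zeta_i)$, $i\le n$, be i.i.d.\ pairs whose law may depend on $n$. Suppose that $\xi_i$ and $\zeta_i$ are centered and uncorrelated, with bounded fourth moments and with variances tending to $\sigma_\xi^2$ and $\sigma_\zeta^2$. By the properties of the $c_i$, Lyapunov's central limit theorem gives
\begin{equation}\label{eq:clt}
n^{-1/2}\sum_i(c_i\xi_i,\ \zeta_i,\ \xi_i)^T\dto N\bigl(\bm0,\diag(\sigma_\xi^2/12,\ \sigma_\zeta^2,\ \sigma_\xi^2)\bigr).
\end{equation}

\section{Proof of Lemma~\ref{lem:convex}}\label{pf:convex}

Put $f_n(y)=F_n(J^{-1}S_n+y)+S_n^TJ^{-1}S_n/2$ and $q(y)=y^TJy/2$. Since $S_n=O_p(1)$, we have $f_n\pto q$ uniformly on bounded sets. Let $\rho$ be the smallest eigenvalue of $J$, and fix $\delta>0$. With probability tending to one, $f_n(y)-f_n(0)\ge\rho\delta^2/4$ on the sphere $|y|=\delta$. On this event, convexity along rays gives
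\[
f_n(y)\ge f_n(0)+\rho\delta|y|/4\qquad\text{for all }|y|\ge\delta .
\]
Every minimizer of $f_n$ then lies in $|y|<\delta$, which proves part 1. Taking $\delta=1$ and using $f_n(0)\pto0$, we also have $e^{-f_n(y)}\le2e^{-\rho|y|/4}$ for all $|y|\ge1$, with probability tending to one. Together with the convergence on bounded sets, this gives $\int|e^{-f_n}-e^{-q}|\pto0$. Normalizing proves part 2. \done

\section{Proof of Lemma~\ref{lem:sample}}\label{pf:sample}

Put $\xi_i=W_i/\alpha_n-1$ and $\zeta_i=\xi_i-\log W_i+\psi(\alpha_n)$. These variables are centered. Since $\Var(W_i)=\alpha_n$, $\Var(\log W_i)=\psi_1(\alpha_n)$ and $\Cov(W_i,\log W_i)=1$, they are uncorrelated, with variances tending to $1/\alpha$ and $v$. Their fourth moments are continuous in the shape, so \eqref{eq:clt} applies. In particular $\bar\xi=O_p(n^{-1/2})$, and hence
\begin{equation}\label{eq:lin}
\log(\bar W/\alpha_n)=\bar\xi+O_p(n^{-1}),\qquad T(\bW)-g(\alpha_n)=\bar\zeta+O_p(n^{-1}).
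\end{equation}
Chebyshev's inequality gives $n^{-1}\sum_ic_i^2W_i\pto\alpha/12$. Hence, uniformly for $|h|\le r$,
\[
F_n(h):=n\{M(h/\sqrt n;\bW)-\bar W\}=\frac{\alpha_nh}{\sqrt n}\sum_ic_i\xi_i+\frac{\alpha h^2}{24}+o_p(1),
\]
because the remainder from \eqref{eq:taylor} is at most $r^3e^r\bar W/\sqrt n$. By Lemma~\ref{lem:convex},
\[
\sqrt n\,s(\bW)=-12\,n^{-1/2}\sum_ic_i\xi_i+o_p(1).
\]
With \eqref{eq:clt} and \eqref{eq:lin}, this proves part 1. The expansion also gives $F_n(\sqrt n\,s_n)=O_p(1)$, which proves part 2 because $\bar W\pto\alpha$. \done

\section{Proof of Theorem~\ref{thm:exp}}\label{pf:exp}

Put $W_i=\lambda a^{i-1}X_i$, so that $\hat a=a\phi(\bW)$. Define
\[
P_n(\bw)=\sqrt n\,\bigl(s(\bw),\ -k_ns(\bw)-\log M(s(\bw);\bw)\bigr)^T.
\]
The definitions give the exact identities
\[
D_n(\log\hat\bt-\log\bt)=P_n(\bW),\qquad D_n(\log\G-\log\hat\bt)=-P_n(\bZ).
\]
By Lemma~\ref{lem:sample} with $\alpha_n=1$, both vectors converge in law to $(N_1,-N_1/2-N_3)^T$, where $N_1$ and $N_3$ are independent centered normals with variances $12$ and $1$. The second vector is independent of $\bX$. Multiplying by $\diag(a,\lambda)$ gives \eqref{eq:A} and \eqref{eq:B} with the stated covariance. \done

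\section{Proof of Theorem~\ref{thm:mono}}\label{pf:mono}

Write $T_n(\alpha)=T_n(\alpha;\bU)$ and $q_i=Q(U_i;\alpha)$, and let $F_\alpha$ be the distribution function of $\Ga(\alpha,1)$. Since $T_n$ is continuous, it suffices to show that it is injective, with limits $\infty$ at $0$ and $0$ at $\infty$.

Fix $\alpha\ne\alpha'$ and put $r(u)=Q(u;\alpha')/Q(u;\alpha)$. This ratio is strictly monotone, a fact due to \citet{SM1978} that follows from a standard count of crossings. Indeed, suppose that $r(u)=r(u')=b$ with $u<u'$. Then $F_{\alpha'}(bx)-F_\alpha(x)$ vanishes at $0$, $Q(u;\alpha)$, $Q(u';\alpha)$ and $\infty$. By Rolle's theorem, the two densities agree at three positive points. Their log-ratio is $(\alpha'-\alpha)\log x-(b-1)x+\text{const}$, which is strictly convex or strictly concave and so has at most two zeros. Thus the continuous function $r$ is injective, and hence strictly monotone.

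Exchanging $\alpha$ and $\alpha'$ if necessary, assume that $r$ increases. Then the $r_i=r(U_i)$ are ordered like the $q_i$, so $\overline{rq}\ge\bar r\,\bar q$ by Chebyshev's sum inequality. As the $r_i$ are not all equal,
\[
T_n(\alpha')-T_n(\alpha)=\log(\overline{rq}/\bar q)-\overline{\log r}\ \ge\ \log\bar r-\overline{\log r}>0 .
\]
This proves injectivity.

As $\alpha\to\infty$, a $\Ga(\alpha,1)$ variable divided by $\alpha$ tends to $1$ in probability. Hence $q_i/\alpha\to1$ and $T_n(\alpha)\to0$. For the other limit, a change of variable gives $F_\alpha(bx)\le b^\alpha F_\alpha(x)$ for $b\ge1$. Thus $q_{\max}/q_{\min}\ge(U_{\max}/U_{\min})^{1/\alpha}$, which tends to infinity as $\alpha\to0$. Since $\bar q\ge q_{\max}/n$, we obtain $T_n(\alpha)\ge n^{-1}\log(q_{\max}/q_{\min})-\log n\to\infty$. \done

\section{Proof of Theorem~\ref{thm:gamma}}\label{pf:gamma}

Let $N_1,N_2,N_3$ be independent centered normals with variances $12/\alpha$, $1/(\alpha^2v)$ and $1/\alpha$. We show that, on the logarithmic scale, the limits in \eqref{eq:A} and \eqref{eq:B} both have the law of
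\begin{equation}\label{eq:target}
(N_1,\ N_2,\ N_2-N_1/2-N_3)^T.
\end{equation}
Multiplying this vector by $\diag(a,\alpha,\beta)$ gives the stated covariance.

We begin with the ML estimator. Put $W_i=\beta a^{i-1}X_i$ and $\hat s=s(\bW)$, so that $\hat a=ae^{\hat s/n}$. By Lemma~\ref{lem:sample}, for any random $s=O_p(n^{-1/2})$,
\begin{equation}\label{eq:mean}
\log\Bigl\{\frac1n\sum_i(ae^{s/n})^{i-1}X_i\Bigr\}=-\log\beta+k_ns+\log\bar W+O_p(n^{-1}).
\end{equation}
The average of the logarithms of the same $n$ terms is exactly $-\log\beta+k_ns+\overline{\log W}$. Taking $s=\hat s$, we obtain $g(\hat\alpha)=T(\bW)+O_p(n^{-1})$. The delta method for $g^{-1}$ and \eqref{eq:mean} now give
\begin{align*}
\log(\hat\alpha/\alpha)&=-\{T(\bW)-g(\alpha)\}/(\alpha v)+o_p(n^{-1/2}),\\
\log(\hat\beta/\beta)&=\log(\hat\alpha/\alpha)-k_n\hat s-\log(\bar W/\alpha)+O_p(n^{-1}).
\end{align*}
By Lemma~\ref{lem:sample}, $D_n(\log\hat\bt-\log\bt)$ converges in law to \eqref{eq:target}.

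For the GPQs we use the lemma at a random shape. This is justified as follows. If deterministic functions satisfy $p_n(t_n)\to p$ for every sequence $t_n\to\alpha$, then $p_n(A_n)\pto p$ whenever $A_n\pto\alpha$, as one sees along almost surely convergent subsequences.

Fix $x\in\mathbb R$. By Theorem~\ref{thm:mono} and the identity $t_{\rm obs}=g(\hat\alpha)$,
\[
\Pr\{\sqrt n\log(\G_\alpha/\hat\alpha)\le x\mid\bX\}=p_n(\hat\alpha),\qquad
p_n(t):=\Pr\{T_n(te^{x/\sqrt n};\bU)\le g(t)\}.
\]
Let $t_n\to\alpha$ and $\alpha_n=t_ne^{x/\sqrt n}$. Then $\sqrt n\{g(t_n)-g(\alpha_n)\}\to\alpha vx$, so Lemma~\ref{lem:sample} applied to the $Q(U_i;\alpha_n)$ gives $p_n(t_n)\to\Phi(\alpha\sqrt v\,x)$. Hence $\sqrt n\log(\G_\alpha/\hat\alpha)$ converges to $N_2$ conditionally on $\bX$. In particular, $\G_\alpha\pto\alpha$.

Next put $s^*=s(\bW^*)$. By Lemma~\ref{lem:sample}, the conditional characteristic function of $\sqrt n\,(s^*,\log(\bar W^*/\G_\alpha))$ given $(\bX,\bU)$ converges in probability to that of $(N_1,N_3)$. Since $\G_\alpha$ is a function of $(\bX,\bU)$, iterated conditioning gives
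\[
\sqrt n\,\bigl(s^*,\ \log(\G_\alpha/\hat\alpha),\ \log(\bar W^*/\G_\alpha)\bigr)\mid\bX\dto(N_1,N_2,N_3).
\]
Finally, $n\log(\G_a/\hat a)=-s^*$. Using \eqref{eq:mean} at $s=\hat s-s^*$ and at $s=\hat s$, we obtain
\[
\log(\G_\beta/\hat\beta)=\log(\G_\alpha/\hat\alpha)+k_ns^*+\log(\bar W^*/\G_\alpha)+O_p(n^{-1}).
\]
The conditional limit of $D_n(\log\G-\log\hat\bt)$ is therefore $(-N_1,N_2,N_2+N_1/2+N_3)^T$, which has the law of \eqref{eq:target} by symmetry. \done

\section{Proof of Theorem~\ref{thm:wei}}\label{pf:wei}

The variables $W_i=(a^{i-1}X_i/\eta)^m$ are i.i.d.\ $\mathrm{Exp}(1)$. Put $y_i=\log W_i-\kappa$ and $z_i=(c_i,y_i,1)^T$. Parametrize the candidate values $\bt'=(a',m',\eta')^T$ bijectively by the vectors $h\in\mathbb R^3$ with $h_2>-\sqrt n$, through
\begin{equation}\label{eq:coord}
\log\frac{a'}a=\frac{h_1}{m'n^{3/2}},\qquad\frac{m'}m=1+\frac{h_2}{\sqrt n},\qquad
\log\frac{\eta'}\eta=\frac{k_nh_1+\kappa h_2-h_3}{m'\sqrt n}.
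\end{equation}
Then $m'\log\{(a')^{i-1}X_i/\eta'\}=\log W_i+\delta_i$, where $\delta_i=h^Tz_i/\sqrt n$. For $j\in\{0,3\}$, define the convex function
\[
F_{n,j}(h)=\sum_i\{W_i(e^{\delta_i}-1)-\delta_i\}-(n-j)\log(1+h_2/\sqrt n),
\]
with value $\infty$ when $h_2\le-\sqrt n$. By \eqref{eq:wei}, $L(\bt')/L(\bt)=e^{-F_{n,0}(h)}$. The fiducial measure is proportional to $L(\bt')\,d\log a'\,d\log m'\,d\log\eta'$. The Jacobian matrix of $(\log m',\log a',\log\eta')$ with respect to $(h_2,h_1,h_3)$ is triangular, with determinant proportional to $(m')^{-3}$. Hence the coordinate $\hat h_n$ of the ML estimator minimizes $F_{n,0}$, and the coordinate $H_n$ of the fiducial draw has density proportional to $e^{-F_{n,3}}$.

Both are well defined. Almost surely the $z_i$ span $\mathbb R^3$, so the inequality $e^w-w\ge|w|$ shows that $F_{n,j}$ grows at least linearly as $|h|\to\infty$. Also, $F_{n,0}$ is strictly convex and tends to infinity at the boundary of its domain.

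We need a few moments. Weighting $\mathrm{Exp}(1)$ by $W$ gives $\Ga(2,1)$, so
\[
E(W)=1,\qquad E(Wy)=0,\qquad E(Wy^2)=\psi_1(2)=\pi^2/6-1 .
\]
Put $\xi=1-W$ and $\zeta=1+y\xi$. As functions of $y$, they satisfy $\xi'=-W$ and $\zeta'=\xi-Wy$. Since $\xi$ is the logarithmic derivative of the density of $y$, integration by parts gives $E\{\xi f(y)\}=-Ef'(y)$ for $f=1,y,\xi,\zeta,y\zeta$. These five choices yield, in turn,
\[
E\xi=0,\qquad E\zeta=0,\qquad E\xi^2=1,\qquad E(\xi\zeta)=0,\qquad E\zeta^2=1+E(Wy^2)=\pi^2/6 .
\]
Thus \eqref{eq:clt} gives
\[
S_n:=n^{-1/2}\sum_i(c_i\xi_i,\zeta_i,\xi_i)^T\dto N(\bm0,J),\qquad J=\diag(1/12,\ \pi^2/6,\ 1).
\]

Now expand $F_{n,j}$ on $|h|\le r$, for $n\ge4r^2$. The remainder from \eqref{eq:taylor} is at most $r^3n^{-3/2}\sum_iW_i|z_i|^3e^{|z_i|/2}$. Its mean is $O(n^{-1/2})$, because $|z_i|\le|\log W_i|+2$. The logarithmic term contributes $-\sqrt n\,h_2+h_2^2/2+O(n^{-1/2})$. By Chebyshev's inequality, $n^{-1}\sum_iW_iz_iz_i^T\pto\diag(1/12,\pi^2/6-1,1)$. Therefore, for both values of $j$ and uniformly on $|h|\le r$,
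\[
F_{n,j}(h)=-S_n^Th+\tfrac12h^TJh+o_p(1).
\]
Lemma~\ref{lem:convex} gives $\hat h_n\dto N(\bm0,J^{-1})$ and $H_n-\hat h_n\mid\bX\dto N(\bm0,J^{-1})$. In particular, $\hat h_n$ and $H_n$ are $O_p(1)$.

By \eqref{eq:coord}, uniformly for bounded $h$,
\[
D_n(\log\bt'-\log\bt)=\Bigl(\frac{h_1}m,\ h_2,\ \frac{h_1/2+\kappa h_2-h_3}m\Bigr)^T+o(1).
\]
Apply this at $\hat h_n$ and $H_n$, and multiply by $\diag(a,m,\eta)$. Since $J^{-1}=\diag(12,6/\pi^2,1)$, we obtain \eqref{eq:A} and \eqref{eq:B} with the stated covariance. \done

\end{document}
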